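# A Short Proof of Almost Sure Convergence of the k-NN Regression Estimate under Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Al-shakh, Deribati and Younso (2022) showed that the $L_1$ error of the k-nearest neighbor regression estimate tends to zero almost surely for β-mixing data. We deduce their theorem from one variance bound, summed over a sparse grid of sample sizes and ball masses. The proof uses no blocking, coupling, exponential inequality or covering by cones. It needs only α-mixing, dispenses with two of the original hypotheses, and also gives convergence at almost every point.

**Keywords:** Nonparametric regression, k-nearest neighbor estimator, strong mixing, almost sure convergence, method of subsequences.

## Introduction.

A regression function describes how the mean of a response varies with a predictor. When no parametric form is available, it can be estimated at a point by averaging the responses of the closest observations. This idea goes back to Fix and Hodges (1951). For independent data, Stone (1977) proved universal consistency, Devroye (1981) studied almost everywhere convergence, and Devroye et al. (1994) proved strong consistency in $L_1$.

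For mixing data, Boente and Fraiman (1989) obtained strong consistency of robust nearest neighbor estimates. Irle (1997) derived almost sure consistency of kernel and nearest neighbor estimates from covariance bounds. Lu and Cheng (1998) treated nearest neighbor kernel regression under α-mixing, and Gao, Hou and Lin (2026) studied the nearest neighbor radius. The theorem considered here is that of Al-shakh, Deribati and Younso (2022).

Our proof borrows three ideas.

- Proving convergence along a subsequence and filling the gaps by monotonicity is the method of Etemadi (1981). Walk (2010) and Hansmann, Kohler and Walk (2019) use strong-law arguments of this kind in regression.
- The comparison of the nearest neighbors with the observations in a deterministic ball appears in Devroye et al. (1994), and again in Al-shakh et al. (2022).
- The passage from pointwise to integrated convergence is standard, see Devroye (1981).

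The earlier work closest in method is Irle (1997). We have not made a detailed comparison with that paper or with Lu and Cheng (1998), and we claim no priority for the weakened hypotheses. The contribution is the short proof, which relies on no result from any of these papers.

### STUDY PROBLEM:

Al-shakh et al. (2022) cut the sample into blocks and replace the blocks by independent copies using Berbee's lemma. They then bound the expected error through covariances, bound the influence of one block through a covering by cones, and apply McDiarmid's inequality. We ask whether a covariance computation alone is enough.

### OBJECTIVES:

The goal is a complete proof of their theorem that uses only second moments, Lebesgue's differentiation theorem and the basic theorems of integration.

## MATERIAL AND METHODS.

### 1. Nearest Neighbor Regression estimate:

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a strictly stationary sequence in $R^d\times R$ whose terms are distributed as $(X,Y)$. We keep the standing assumptions made in Section 4 of Al-shakh et al. (2022): the law $\mu$ of $X$ has a density $f$, and $|Y|\le M$ for a constant $M>0$. Put $m(x)=E(Y\mid X=x)$.

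For $k=k(n)\in\{1,\dots,n\}$, let $N_n(x)$ be the set of indices of the $k$ points among $X_1,\dots,X_n$ closest to $x$ in Euclidean distance, with ties going to the smaller index. The k-NN estimate is

$$m_n(x)=\frac1k\sum_{i\in N_n(x)}Y_i .$$

It is a Borel function of $(x,Z_1,\dots,Z_n)$. The sequence $k(n)$ need not be monotone.

### 2. Mixing conditions.

Write $\mathcal F_1^l=\sigma(Z_i: i\le l)$ and $\mathcal F_l^\infty=\sigma(Z_i: i\ge l)$. For $t\ge1$, the mixing coefficients are

$$\alpha(t)=\sup_{l\ge1}\ \sup_{A\in\mathcal F_1^l,\ B\in\mathcal F_{l+t}^\infty}|P(A\cap B)-P(A)P(B)|,$$

$$\beta(t)=\sup_{l\ge1}E\sup_{A\in\mathcal F_1^l}\left|P(A\mid\mathcal F_{l+t}^\infty)-P(A)\right| .$$

Integrating $P(A\mid\mathcal F_{l+t}^\infty)-P(A)$ over $B$ shows that $\alpha(t)\le\beta(t)$.

### 3. Preliminary Definitions and lemmas:

Let $S_{x,r}=\{z:\|z-x\|\le r\}$, and let $I_A$ be the indicator of $A$. Both lemmas below are classical.

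**Lemma 3.1:** For $\mu$-almost every $x$, we have $\mu(S_{x,r})>0$ for all $r>0$, and

$$\frac1{\mu(S_{x,r})}\int_{S_{x,r}}m\,d\mu\to m(x)\quad\text{as } r\to0 .$$

*Proof.* Lebesgue's differentiation theorem states that if $g$ is integrable on $R^d$, then its Lebesgue average over $S_{x,r}$ tends to $g(x)$ as $r\to0$, for almost every $x$ (see Wheeden and Zygmund (1977)). Apply this to $mf$ and to $f$ and take the quotient, noting that $f(x)>0$ for $\mu$-almost every $x$. ∎

**Lemma 3.2:** Let $i\ne j$, and let $U$ and $V$ be measurable functions of $Z_i$ and $Z_j$ respectively, with values in $[0,1]$. Then $\operatorname{cov}(U,V)\le\alpha(|i-j|)$.

*Proof.* Writing $U=\int_0^1I_{\{U>u\}}\,du$, and likewise for $V$, gives Hoeffding's identity

$$\operatorname{cov}(U,V)=\int_0^1\!\!\int_0^1\big[P(U>u,V>v)-P(U>u)P(V>v)\big]\,du\,dv .$$

The integrand is at most $\alpha(|i-j|)$. ∎

### 4. Main results.

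Let $J_n=\int_{R^d}|m_n(x)-m(x)|\,\mu(dx)$.

**Theorem:** In the setting of Section 1, assume that $\alpha(t)=O(t^{-\rho})$ for some $\rho>1$, and that

$$k/n\to0\qquad\text{and}\qquad k\ge\sqrt n\ \text{ for all large } n. \tag{4.1}$$

Then, with probability one, $m_n(x)\to m(x)$ for $\mu$-almost every $x$, and $J_n\to0$.

This contains the theorem of Al-shakh et al. (2022). They obtain $J_n\to0$ almost surely when $\beta(t)=O(t^{-\rho})$ with $\rho>1$, $k/n\to0$, $k/\sqrt n\to\infty$, and there are integers $1\le q(n)\le n/2$ with

$$\frac{n}{q\log n}\to\infty,\qquad \sum_n\frac nk\,\beta(q)<\infty. \tag{4.2}$$

Since $\alpha\le\beta$, their hypotheses imply ours even when (4.2) is omitted.

### 5. Proof:

Replacing $Y_i$ by $(Y_i+M)/(2M)$ divides $m_n-m$ by $2M$, so we may assume $0\le Y_i\le1$. Choose an integer $s>3$ with $\rho(1-3/s)>1$. Then

$$C:=1+2\sum_{t\ge1}\alpha(t)^{1-3/s}<\infty .$$

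Fix a point $x$ as in Lemma 3.1. Since $\mu$ has a density, $\mu(S_{x,r})$ grows continuously from $0$ to $1$ with $r$. Hence for each integer $b\ge2$ there is a closed ball $B_b$ centered at $x$ with $\mu(B_b)=b^{-s}$. The radii tend to $0$ as $b\to\infty$, because every ball about $x$ has positive mass. Define

$$T(n,b)=\frac{b^s}{n}\sum_{i=1}^nY_iI_{\{X_i\in B_b\}},\qquad \theta_b=ET(n,b)=\frac1{\mu(B_b)}\int_{B_b}m\,d\mu .$$

By Lemma 3.1, $\theta_b\to m(x)$ as $b\to\infty$.

**Step 1: The variance.** Put $\xi_i=Y_iI_{\{X_i\in B_b\}}$. For all $i,j$ we have $\operatorname{cov}(\xi_i,\xi_j)\le E\xi_i\xi_j\le b^{-s}$, and in particular $\operatorname{var}\xi_i\le b^{-3}$. For $|i-j|=t\ge1$, Lemma 3.2 gives

$$\operatorname{cov}(\xi_i,\xi_j)\le\min\{b^{-s},\alpha(t)\}\le (b^{-s})^{3/s}\alpha(t)^{1-3/s}=b^{-3}\alpha(t)^{1-3/s}.$$

Summing over $i$ and $j$, we obtain

$$\operatorname{var}T(n,b)\le C\,\frac{b^{2s-3}}{n}. \tag{5.1}$$

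**Step 2: The grid.** For integers $2\le b\le a$ and $n=a^{2s}$, the right side of (5.1) is at most $Ca^{-3}$. Therefore

$$E\sum_{a\ge2}\sum_{b=2}^{a}\big(T(a^{2s},b)-\theta_b\big)^2\le C\sum_{a\ge2}a^{-2}<\infty .$$

The double series is thus finite almost surely. Consequently, with probability one,

$$\max_{2\le b\le a}\big|T(a^{2s},b)-\theta_b\big|\to0\quad\text{as } a\to\infty. \tag{5.2}$$

From now on take

$$a=\lfloor n^{1/(2s)}\rfloor,\qquad b=\lfloor (n/k)^{1/s}\rfloor .$$

By (4.1), $b\to\infty$, $b^s\sim n/k$, and $2\le b\le a$ for large $n$. Since $a^{2s}\le n<(a+1)^{2s}$ and the $Y_i$ are nonnegative,

$$\frac{a^{2s}}{n}\,T(a^{2s},b)\ \le\ T(n,b)\ \le\ \frac{(a+1)^{2s}}{n}\,T\big((a+1)^{2s},b\big).$$

Both fractions tend to $1$, so (5.2) gives $T(n,b)\to m(x)$ almost surely. Let $G_n=\{i\le n: X_i\in B_b\}$. As $b^s/n\sim1/k$, we have proved the first of the two almost sure limits

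$$\frac1k\sum_{i\in G_n}Y_i\to m(x),\qquad\frac{|G_n|}{k}\to1. \tag{5.3}$$

The second follows from the same argument with every $Y_i$ replaced by $1$, in which case $\theta_b=1$.

**Step 3: The neighbors.** If some $X_i$ with $i\in N_n(x)$ lies outside $B_b$, then every observation in $B_b$ is strictly closer to $x$, and so $G_n\subseteq N_n(x)$. Otherwise $N_n(x)\subseteq G_n$. In either case the two sets differ in exactly $\big||G_n|-k\big|$ indices, whether or not there are ties. Since $0\le Y_i\le1$,

$$\left|m_n(x)-\frac1k\sum_{i\in G_n}Y_i\right|\le\left|\frac{|G_n|}{k}-1\right| .$$

By (5.3), $m_n(x)\to m(x)$ almost surely.

This holds for $\mu$-almost every fixed $x$. By Fubini's theorem, with probability one, $m_n\to m$ holds $\mu$-almost everywhere. Since $|m_n-m|\le1$, dominated convergence gives $J_n\to0$ with probability one. ∎

### 6. Conclusion.

The simplification comes from keeping the mass of the ball in the covariance bound. Al-shakh et al. (2022) bound each off-diagonal covariance by a multiple of $\alpha(t)$ alone. This gives a variance bound of order $n/k^2$, which may tend to zero arbitrarily slowly, and they turn to coupling and concentration for almost sure convergence. The bound (5.1) gains the factor $b^{-3}$, which makes the variances summable on a grid. Indexing the grid by the ball mass as well as the sample size covers arbitrarily irregular sequences $k(n)$.

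The concentration method also yields estimates of $P(J_n>\varepsilon)$ that are summable in $n$. Those estimates are not part of the theorem, and the present argument does not provide them.

## Reference.

- Al-shakh, D. A.; Deribati, M.; Younso, A., Almost sure convergence of the k-NN regression estimate under mixing condition, Arab Journal of Sciences and Research Publishing 8(1) (2022) 102–116.
- Boente, G.; Fraiman, R., Robust nonparametric regression estimation for dependent observations, Annals of Statistics 17 (1989) 1242–1256.
- Devroye, L., On the almost everywhere convergence of nonparametric regression function estimates, Annals of Statistics 9 (1981) 1310–1319.
- Devroye, L.; Györfi, L.; Krzyżak, A.; Lugosi, G., On the strong universal consistency of nearest neighbor regression function estimates, Annals of Statistics 22 (1994) 1371–1385.
- Etemadi, N., An elementary proof of the strong law of large numbers, Z. Wahrscheinlichkeitstheorie verw. Gebiete 55 (1981) 119–122.
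- Fix, E.; Hodges, J. L., Discriminatory analysis, nonparametric discrimination, Report 4, USAF School of Aviation Medicine, Randolph Field, Texas (1951).
- Gao, Y.; Hou, Y.; Lin, Z., Nearest-neighbor radii under dependent sampling, arXiv:2605.14343 (2026).
- Hansmann, M.; Kohler, M.; Walk, H., On the strong universal consistency of local averaging regression estimates, Annals of the Institute of Statistical Mathematics 71 (2019) 1233–1263.
- Irle, A., On consistency in nonparametric estimation under mixing conditions, Journal of Multivariate Analysis 60 (1997) 123–147.
- Lu, Z.; Cheng, P., Strong consistency of nearest neighbor kernel regression estimation for stationary dependent samples, Science in China, Series A 41 (1998) 918–926.
- Stone, C. J., Consistent nonparametric regression, Annals of Statistics 5 (1977) 595–645.
- Walk, H., Strong laws of large numbers and nonparametric estimation, in Recent Developments in Applied Probability and Statistics, Physica-Verlag, Heidelberg (2010) 183–214.
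- Wheeden, R.; Zygmund, A., Measure and Integral, Marcel Dekker, New York (1977).
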